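# The optimal allocations of a multivariate risk indicator when the dependence is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the risk indicator of Cénac, Maume-Deschamps and Prieur when the marginal laws of the business lines are given and their dependence is not. In any dimension, the allocations that are optimal for some dependence structure form a simplex: they are those under which no line has an insolvency probability above the worst-case ruin probability of the company. For marginals with positive densities, each interior point is the unique optimum for a copula with polynomial density. For heavy-tailed random walks, we determine all possible limit points of the optimal shares and show that a generic copula produces all of them.

*Key words and phrases.* Multivariate risk indicators, optimal allocation, dependence uncertainty, regular variation.

## 1. Introduction

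An insurer working under Solvency 2 has to share a capital $u>0$ between $d\ge2$ lines of business. It usually knows each line better than it knows their dependence. We ask how far this dependence can move the optimal allocation.

Let $Y_p^k$ be the cumulative gain of line $k$ after $p$ periods, $1\le p\le n$. An allocation is a point of
$$\mathcal U_u=\{v\in\mathbb R_+^d:\ v_1+\dots+v_d=u\},$$
and it gives the reserves $R_p^k=v_k+Y_p^k$. The indicator
$$A(v)=\sum_{k=1}^d\sum_{p=1}^n\mathbb E\big(|R_p^k|\mathbf 1_{\{R_p^k<0\}}\big),$$
studied in [10, 1], is insensitive to the dependence between lines. For this reason Cénac, Maume-Deschamps and Prieur [5] proposed to minimize
$$I(v)=\sum_{k=1}^d\sum_{p=1}^n\mathbb E\Big(g_k(R_p^k)\mathbf 1_{\{R_p^k<0\}}\mathbf 1_{\{\sum_jR_p^j>0\}}\Big).\tag{1.1}$$
We take the penalty $g_k(x)=-x$, except in Section 3.3.

The minimizer of $I$ has been studied one model at a time. Gaussian examples are simulated in [5], and bivariate models are treated in [4]. Maume-Deschamps, Rullière and Said [13] consider independent and comonotonic lines, some mixtures and some parametric copulas. Their paper is the closest to our subject. Other allocation criteria that depend on the joint law appear in [9]. The extreme values of an aggregate risk over all copulas have been studied since Makarov [11] and Rüschendorf [14]; see [3, 6, 7] for recent results. To our knowledge, the set of possible optimal allocations has not been considered.

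As marginal data we fix the laws
$$\nu_k=\frac1n\sum_{p=1}^n\mathrm{Law}(-Y_p^k),\qquad \bar\nu_k(x)=\nu_k((x,\infty)).$$
For $n=1$ these are the laws of the losses. For general $n$, fixing them amounts to fixing the function $A$ on $\mathbb R^d$. Let $\Pi$ be the set of laws of vectors $Z$ with $Z_k\sim\nu_k$. Put $S=\sum_kZ_k$ and
$$\psi=\psi(u)=\max_{\pi\in\Pi}\pi(S\ge u).$$
The maximum exists because $\Pi$ is weakly compact and $\{S\ge u\}$ is closed. Under a mild condition on $u$, we prove that the allocations which minimize $I$ in at least one model are exactly the points of
$$\Delta_u=\{v\in\mathcal U_u:\ \bar\nu_k(v_k)\le\psi\ \text{ for all }k\}.\tag{1.2}$$
Thus one classical number describes the whole effect of dependence on the allocation.

Section 2 contains a rearrangement inequality. In Section 3 we prove this characterization, and then consider models with a density, other penalties and a known ruin probability. Section 4 deals with large capital. Section 5 gives examples, including two from [5].

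## 2. Rearrangement property

Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of the gains. The law $\pi$ of $Z=-Y_\tau$ belongs to $\Pi$, and
$$I(v)=I_\pi(v)=n\sum_k\mathbb E_\pi\big((Z_k-v_k)_+\mathbf 1_{\{S<u\}}\big),\qquad v\in\mathcal U_u.$$
Every $\pi\in\Pi$ comes from a model, since we may take $-Y_1,\dots,-Y_n$ independent with law $\pi$. We call $\pi(S\ge u)$ the ruin probability. For $n>1$ it is the expected fraction of periods in which the company is insolvent.

For $v,w\in\mathcal U_u$ we have
$$I_\pi(w)-I_\pi(v)=-n\sum_k\int_{v_k}^{w_k}\pi(Z_k>x,\ S<u)\,dx.\tag{2.1}$$
In particular $I_\pi$ is continuous and convex on $\mathcal U_u$. If the expectations are infinite, we use (2.1) to define $I_\pi$ up to a constant, and we treat $A$ in the same way. No moment condition is then needed.

For $0\le t<1$ let $Q_k(t)=\inf\{x:\bar\nu_k(x)\le t\}$. This function is nonincreasing and right-continuous, and $Q_k(t)>x$ if and only if $t<\bar\nu_k(x)$. By a *copula vector* we mean a random vector whose coordinates are uniform on $(0,1)$.

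**Proposition 2.1.** *(i) For every $\pi\in\Pi$ and $v\in\mathcal U_u$,*
$$\pi(S\ge u)+\min_j\pi(Z_j\ge v_j,\ S<u)\le\psi.\tag{2.2}$$
*(ii) If $\psi>0$, there is a copula vector $V$ such that*
$$\sum_kQ_k(\psi V_k)\ge u\quad\text{a.s.}\tag{2.3}$$

Part (ii) is the known reduction of the worst case to the upper tails; see [3] and [7, Proposition 6].

*Proof.* (i) Keep the restriction of $\pi$ to $\{S\ge u\}$. Replace its restriction to $\{S<u\}$ by the comonotonic measure with the same mass and marginals. This measure gives mass $\min_j\pi(Z_j\ge v_j,S<u)$ to the orthant $\{z\ge v\}$, on which $S\ge u$. We obtain an element of $\Pi$ whose ruin probability is at least the left side of (2.2).

(ii) Let $\pi$ attain $\psi$. Conditionally on $S\ge u$, the survival function of $Z_k$ is at most $\bar\nu_k/\psi$. The corresponding quantile function therefore satisfies $\tilde Q_k(t)\le Q_k(\psi t)$. By Sklar's theorem, the conditional law of $Z$ is that of $(\tilde Q_k(V_k))_k$ for some copula vector $V$. This gives (2.3). □

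## 3. The set of optimal allocations

### 3.1. Arbitrary marginals

The following assumption serves to handle the constraints $v_k\ge0$.

**Assumption 1.** For all $k$, $\psi<\nu_k([0,\infty))$.

For nonnegative losses it says that $\psi<1$. It holds for all large $u$ as soon as every line can make a loss, since $\psi(u)\le\sum_k\nu_k([u/d,\infty))\to0$.

Put $\ell_k=Q_k(\psi)$ and $D=u-\sum_k\ell_k$. Assumption 1 gives $\ell_k\ge0$, and
$$\Delta_u=\Big\{v:\ \sum_kv_k=u,\quad v_k\ge\ell_k\text{ for all }k\Big\}.$$
We shall see that $D\ge0$. So $\Delta_u$ is a simplex, on which $v_k$ ranges over $[\ell_k,\ell_k+D]$.

The main theorem says exactly how close any given allocation can come to being optimal.

**Theorem 3.1.** *Under Assumption 1, for every $v\in\mathcal U_u$,*
$$\min_{\pi\in\Pi}\Big(I_\pi(v)-\min_{\mathcal U_u}I_\pi\Big)=K(v),\qquad\text{where}\quad K(v)=n\sum_k\int_{v_k}^\infty(\bar\nu_k(x)-\psi)_+\,dx.$$
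*A single law $\pi^\star$ attains the minimum for all $v$. In particular, $v$ minimizes $I_\pi$ for some $\pi\in\Pi$ if and only if $v\in\Delta_u$.*

*Proof.* We first construct $\pi^\star\in\Pi$. With probability $\psi$, let $Z_k=Q_k(\psi V_k)$ for all $k$, with $V$ as in (2.3). With probability $1-\psi$, let $Z_k=Q_k(T)$ for all $k$, with $T$ uniform on $(\psi,1)$.

In the first case $S\ge u$. By maximality of $\psi$, we must have $S<u$ almost surely in the second case. Right-continuity of the $Q_k$ then gives $\sum_k\ell_k\le u$, so $\Delta_u$ is not empty. Moreover
$$\pi^\star(Z_k>x,\ S<u)=(\bar\nu_k(x)-\psi)_+.\tag{3.1}$$
Hence $I_{\pi^\star}=K$. This function is nonnegative and vanishes exactly on $\Delta_u$.

Now let $\pi\in\Pi$ be arbitrary and put $\varepsilon=\pi(S\ge u)$. Fix $0<\kappa<1$ and let $w$ minimize the continuous function $I_\pi-\kappa K$ on $\mathcal U_u$. We claim that $w\in\Delta_u$.

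Suppose that $\bar\nu_k(w_k)>\psi$ for some $k$. By (2.2), there is an index $j$ with
$$\pi(Z_j\ge w_j,\ S<u)\le\psi-\varepsilon,\qquad\text{and hence}\qquad\nu_j([w_j,\infty))\le\psi.\tag{3.2}$$
Thus $j\ne k$, and $w_j>0$ by Assumption 1. We may therefore transfer capital from line $j$ to line $k$. By (2.1), the one-sided derivative of $I_\pi/n$ in the direction $e_k-e_j$ is
$$\pi(Z_j\ge w_j,S<u)-\pi(Z_k>w_k,S<u)\le(\psi-\varepsilon)-(\bar\nu_k(w_k)-\varepsilon)=\psi-\bar\nu_k(w_k).$$
By (3.2), the derivative of $K/n$ in this direction equals $\psi-\bar\nu_k(w_k)$. So the derivative of $I_\pi-\kappa K$ is at most $n(1-\kappa)(\psi-\bar\nu_k(w_k))<0$. This contradicts the choice of $w$ and proves the claim.

It follows that $I_\pi(v)-\kappa K(v)\ge I_\pi(w)\ge\min I_\pi$ for all $v$. We conclude by letting $\kappa$ tend to $1$. □

**Remark 1.** At a point $w\notin\Delta_u$, the same transfer gives $A/n$ the derivative $\nu_j([w_j,\infty))-\bar\nu_k(w_k)<0$. So the minimizers of $A$ also lie in $\Delta_u$. Whatever the dependence, a minimizer of $I$ and a minimizer of $A$ differ by at most $D$ in each coordinate.

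### 3.2. Models with a density

Every point of $\Delta_u$ is optimal for $\pi^\star$, so one could suspect that the simplex only reflects a degenerate model. We now show that its whole interior is reached by smooth models with a unique optimum.

**Assumption 2.** Each $\nu_k$ has a density which is positive on an interval $(a_k,\infty)$, where $a_k\ge-\infty$, and zero elsewhere.

We call $\pi\in\Pi$ *regular* if its copula has an almost everywhere positive density. Let $\Delta_u^\circ=\{v\in\Delta_u:\ v_k>\ell_k\text{ for all }k\}$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\pi$ is regular, then $I_\pi$ has a unique minimizer, and it belongs to $\Delta_u^\circ$. In particular $D>0$.*

*(ii) Every point of $\Delta_u^\circ$ is the minimizer for some regular $\pi$ whose copula density is a polynomial.*

*Proof.* Here $0<\psi<1$, each $Q_k$ is a continuous decreasing bijection from $(0,1)$ to $(a_k,\infty)$, and $\ell_k>\max(a_k,0)$. For $v\in\Delta_u$ write
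$$q_k=\bar\nu_k(v_k),\qquad\lambda_k(\pi)=\pi(Z_k>v_k,\ S<u).$$
All coordinates of $v$ are positive. So (2.1) gives the usual optimality condition (see [13]):
$$v\text{ minimizes }I_\pi\iff\lambda_1(\pi)=\dots=\lambda_d(\pi).\tag{3.3}$$

(i) Let $v$ be a minimizer. It lies in $\Delta_u$ by Theorem 3.1. Let $\lambda$ be the common value in (3.3). Regularity gives $\pi(Z_k\le v_k,S\ge u)>0$. Hence, by (2.2),
$$q_k=\lambda+\pi(Z_k>v_k,\ S\ge u)<\lambda+\pi(S\ge u)\le\psi,$$
and $v\in\Delta_u^\circ$.

Suppose that $w\neq v$ is another minimizer, with common value $\lambda'$. Choose $i$ with $v_i<w_i$. The set
$$\{z:\ v_i<z_i<w_i,\quad a_j<z_j<w_j\text{ for }j\ne i\}$$
has positive mass and lies in $\{S<u\}$. Therefore $\lambda>\lambda'$. Exchanging $v$ and $w$ gives $\lambda'>\lambda$, a contradiction.

(ii) Fix $v\in\Delta_u^\circ$. For each $k$ we build a law under which only line $k$ can be insolvent while the company is solvent. We then smooth these laws and mix them.

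Choose $\theta$ with $\max_jq_j<\theta<\psi$. Choose $0<\delta<\min(q_1,\dots,q_d,1-\theta)$ so small that, for every $k$,
$$\frac{q_k}{q_k-\delta}<\frac\psi\theta,\qquad Q_k(q_k-\delta)+\sum_{j\ne k}Q_j(1-\delta)<u.\tag{3.4}$$
This is possible because the last sum tends to $v_k+\sum_{j\ne k}a_j<u$ as $\delta\to0$.

Let $\sigma_k(t)=t+\delta\mathbf 1_{\{t>q_k-\delta\}}$. This map sends Lebesgue measure on $(0,1-\delta)$ to Lebesgue measure on $(0,1)\setminus(q_k-\delta,q_k]$. By (3.4), it satisfies $t\le\sigma_k(t)<t\psi/\theta$.

Let $\pi^k$ be the law of $(Q_j(U_j))_j$, where $U$ is defined as follows.

- With probability $\theta$, let $U_k=\sigma_k(\theta V_k)$ and $U_j=\theta V_j$ for $j\ne k$, with $V$ as in (2.3).
- With probability $1-\delta-\theta$, let $U_k=\sigma_k(T)$ and $U_j=T$ for $j\ne k$, with $T$ uniform on $(\theta,1-\delta)$.
- With probability $\delta$, let $U_k=q_k-T$ and $U_j=1-T$ for $j\neq k$, with $T$ uniform on $(0,\delta)$.

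Each $U_j$ is uniform, so $\pi^k\in\Pi$. In the first case $U_j<\psi V_j$ for all $j$, hence $S>u$. In the second case $Z_j<v_j$ for all $j$. In the third case $Z_k>v_k$, $Z_j<v_j$ for $j\ne k$, and $S<u$ by (3.4). Thus
$$(\lambda_j(\pi^k))_j=\delta e_k,\qquad\pi^k(S=u)=0.\tag{3.5}$$

We smooth with Bernstein copulas [15]. Given $U$, let the $U_j^{(m)}$ be independent with laws $\mathrm{Beta}(\lceil mU_j\rceil,m+1-\lceil mU_j\rceil)$. The average of the laws $\mathrm{Beta}(i,m+1-i)$, $1\le i\le m$, is uniform, so $U^{(m)}$ is a copula vector. Its density is a polynomial, positive on $(0,1)^d$, and $U^{(m)}\to U$ in probability.

Let $\pi^{k,m}$ be the law of $(Q_j(U^{(m)}_j))_j$. By (3.5) and Assumption 2, the sets $\{Z_j>v_j,S<u\}$ have $\pi^k$-null boundary. The matrix $M_m=(\lambda_j(\pi^{k,m}))_{j,k}$ therefore tends to $\delta$ times the identity.

For large $m$, the vector $M_m^{-1}(1,\dots,1)^T$ has positive entries. Normalize it to a probability vector $\omega$. Then $\pi=\sum_k\omega_k\pi^{k,m}$ is regular, has a polynomial copula density, and satisfies (3.3). □

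**Remark 2.** The preprints [12, Proposition 3.10] and [13, Section 1] state that a stochastically larger loss receives at least as much capital. Theorem 3.2 shows that this requires a hypothesis on the dependence. For equal marginals it would force the equal allocation, whereas every point of $\Delta_u^\circ$ occurs.

### 3.3. Other penalties

Let the $g_k$ in (1.1) be convex and differentiable, with $g_k(0)=0$ and $g_k>0$ on $(-\infty,0)$. Among these penalties, the common linear one leaves the least room to the dependence.

**Proposition 3.3.** *Under Assumption 1, the set of allocations which are optimal for some $\pi\in\Pi$ contains $\Delta_u$. It equals $\Delta_u$ for all marginals and capitals satisfying Assumption 1 if and only if there is $\gamma>0$ such that $g_k(x)=-\gamma x$ for all $k$ and all $x\le0$.*

*Proof.* By (3.1), the indicator of $\pi^\star$ vanishes on $\Delta_u$ for any penalties. This gives the inclusion. Theorem 3.1 gives equality for a common linear penalty.

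For any other penalties, there are $x_1,\dots,x_d>0$ such that the positive numbers $\gamma_k=-g_k'(-x_k)$ are not all equal. Take $L>\sum_kx_k$, $u=dL$ and $v=(L,\dots,L)$. Let $Z=(L+x_k)e_k$ with probability $q_k$, where $q_k$ is proportional to $1/\gamma_k$ and $\sum_kq_k=1$.

Then $S<u$ almost surely, and the partial derivatives $-nq_k\gamma_k$ of $I$ at $v$ are all equal. By convexity, $v$ is optimal. Under any coupling of these marginals, $S\ge u$ holds exactly when all coordinates are nonzero. Hence $\psi=\min_kq_k$, and Assumption 1 holds. But $\max_k\bar\nu_k(v_k)=\max_kq_k>\psi$, so $v\notin\Delta_u$. □

### 3.4. Two lines with a known ruin probability

When $u$ has been computed as a Value-at-Risk, the ruin probability is known too. For $d=2$ we can take this information into account. For $v\in\Delta_u$ and $\{j,k\}=\{1,2\}$, put $q_k=\bar\nu_k(v_k)$ and
$$m_k=\inf_{x\ge v_k}\big\{\nu_k((v_k,x))+\nu_j((-\infty,u-x))\big\}.$$

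**Proposition 3.4.** *Let $d=2$, let Assumptions 1 and 2 hold, and let $v\in\Delta_u$. The ruin probabilities of the laws $\pi\in\Pi$ for which $v$ is optimal form an interval with endpoints*
$$\max(q_1,q_2)-\min(m_1,m_2)\qquad\text{and}\qquad\psi.$$

*Proof.* By (3.3), these laws form a convex set. It contains $\pi^\star$, so only the left endpoint has to be found.

For $x\ge v_k$, the event $\{Z_k>v_k,S<u\}$ is contained in $\{v_k<Z_k<x\}\cup\{Z_j<u-x\}$. Thus $\lambda_k(\pi)\le m_k$ for every $\pi$, and the product law shows that $m_k>0$. If $v$ is optimal with common value $\lambda$ in (3.3), then
$$\pi(S\ge u)\ge\max_kq_k-\lambda\ge\max_kq_k-\min_km_k.$$

Conversely, assume that $q_1\ge q_2$ and fix $0<\lambda<\min(m_1,m_2)$. Taking $x=v_2$ and $x\to\infty$ in the definition of $m_2$ gives $\lambda<\min(1-q_1,q_2)$. Let $Z=(Q_1(T),Q_2(T'))$, where $T$ is uniform on $(0,1)$ and $T'$ is given by the table. Then $T'$ is uniform too.

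| range of $T$ | value of $T'$ | insolvent lines |
|---|---|---|
| $(0,\ q_1-q_2)$ | $q_1-T$ | 1 |
| $(q_1-q_2,\ q_1-\lambda)$ | $T-q_1+q_2$ | 1 and 2 |
| $(q_1-\lambda,\ q_1)$ | $1+q_1-\lambda-T$ | 1 |
| $(q_1,\ 1-\lambda)$ | $T$ | none |
| $(1-\lambda,\ 1)$ | $1+q_2-\lambda-T$ | 2 |

In the first row $S\ge u$. Otherwise we could choose $x>Q_1(T)$ with $u-x>Q_2(T')$, and obtain $\psi\le\bar\nu_1(x)+\bar\nu_2(u-x)<q_1\le\psi$.

In the third row $S<u$. Otherwise the choice $x=Q_1(T)$ would give $m_1\le(q_1-T)+(1-T')=\lambda$. In the same way, $S<u$ in the fifth row.

Hence $\lambda_1(\pi)=\lambda_2(\pi)=\lambda$, so $v$ is optimal, and the ruin probability is $q_1-\lambda$. We let $\lambda$ tend to $\min(m_1,m_2)$. □

## 4. Behavior for large capital

### 4.1. Light tails

Let Assumptions 1 and 2 hold. We use (2.3) in two ways: by taking expectations, and on the event that all $V_k$ exceed $1/(d+1)$, which has positive probability. This gives
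$$D\le\sum_k\mathbb E(Z_k-\ell_k\mid Z_k>\ell_k),\qquad D\le\sum_k\Big(Q_k\big(\tfrac{\psi}{d+1}\big)-Q_k(\psi)\Big).\tag{4.1}$$
Suppose that the $Q_k$ are slowly varying at $0$, as they are for Gaussian, exponential, Weibull and lognormal tails. The second bound gives $D=o(\sum_k\ell_k)=o(u)$. By Remark 1, the indicators $I$ and $A$ then give asymptotically the same shares, uniformly over all dependence structures.

### 4.2. Heavy-tailed random walks

We now fix the law of the whole path of each line.

**Assumption 3.** For each $k$, $-Y_p^k=\xi_1^k+\dots+\xi_p^k$, where $\xi^k_1,\dots,\xi^k_n$ are i.i.d. with law $\mu_k$. There are $b_k>0$ and a function $H$, regularly varying with index $-\alpha<0$, such that $\mu_k((x,\infty))\sim b_k^\alpha H(x)$ as $x\to\infty$.

Define
$$\rho=\sup_V\ \operatorname{ess\,inf}\sum_kb_kV_k^{-1/\alpha},\qquad\Delta_\infty=\{s\in\mathcal U_1:\ s_k\ge b_k/\rho\text{ for all }k\},$$
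where $V$ runs over the copula vectors. As in (4.1), we have $\sum_kb_k\le\rho\le(d+1)^{1/\alpha}\sum_kb_k$.

Let $G_k(t)=\inf\{x:\mu_k((x,\infty))\le t\}$. Let $\mathcal C$ be the set of densities of copula vectors, which is a complete metric space for the $L^1$ distance. Each $c\in\mathcal C$ defines a model in which the vectors $\xi_1,\dots,\xi_n$ are independent copies of $(G_k(U_k))_k$, where $U$ has density $c$. We write $u^\star(u)$ for any choice of a minimizer of $I$ on $\mathcal U_u$.

**Theorem 4.1.** *Let Assumption 3 hold.*

*(i) For any dependence between the lines, all limit points of $u^\star(u)/u$ as $u\to\infty$ belong to $\Delta_\infty$.*

*(ii) The simplex $\Delta_\infty$ has dimension $d-1$. For all $c$ in a dense $G_\delta$ subset of $\mathcal C$, every point of $\Delta_\infty$ is a limit point of $u^\star(u)/u$.*

Note that $\Delta_\infty$ does not depend on $n$. The proof reduces to one period with Pareto marginals, so we treat that case first.

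**Lemma 4.2.** *If $Q_k(t)=b_kt^{-1/\alpha}$ and $r>\rho$, then $\psi(r)=(\rho/r)^\alpha$ and $\Delta_r=r\Delta_\infty$.*

*Proof.* Inequality (2.3) gives $r\psi^{1/\alpha}\le\rho$. Conversely, if $0<t<(\rho/r)^\alpha$, some copula vector $V$ satisfies $\sum_kQ_k(tV_k)\ge r$ almost surely. The construction of $\pi^\star$, with $t$ in place of $\psi$, then gives $\psi\ge t$. So $\psi=(\rho/r)^\alpha$ and $\ell_k=rb_k/\rho$. □

*Proof of Theorem 4.1.* We use the following standard facts on regular variation [2, 8]. First, $\mathbb P(-Y_p^k>x)\sim p\,b_k^\alpha H(x)$. Second, by inversion, there is a function $h$, regularly varying at $0$ with index $-1/\alpha$, such that
$$G_k(t)\sim b_kh(t),\qquad Q_k(t)\sim b_k\tilde h(t),\qquad\text{where }\tilde h=\big(\tfrac{n+1}2\big)^{1/\alpha}h.$$
Third, $h(ty)/h(t)\to y^{-1/\alpha}$ as $t\to0$, locally uniformly in $y>0$.

(i) We have $0<\psi(u)\to0$, so Assumption 1 holds for large $u$. Take a sequence of capitals tending to infinity along which $u/\tilde h(\psi(u))$ tends to some $r\in[0,\infty]$. After extraction, the vectors in (2.3) converge in law to a copula vector $V$. By Skorokhod's representation we may assume that they converge almost surely.

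Dividing (2.3) by $\tilde h(\psi)$ and passing to the limit gives $\sum_kb_kV_k^{-1/\alpha}\ge r$ almost surely. Thus $r\le\rho$. Since $\ell_k\sim b_k\tilde h(\psi)$, we get $\liminf\ell_k/u\ge b_k/\rho$. Theorem 3.1 gives (i).

(ii) The Pareto marginals of Lemma 4.2 satisfy Assumptions 1 and 2. By Theorem 3.2(i), the set $\Delta_\infty^\circ=\{s\in\mathcal U_1:s_k>b_k/\rho\text{ for all }k\}$ is not empty. This gives the dimension.

Fix $s\in\Delta_\infty^\circ$ and $0<\eta<\min_ks_k/2$. Let $O(s,\eta)$ be the set of $c\in\mathcal C$ such that, for some $u>1/\eta$, every minimizer $v$ on $\mathcal U_u$ satisfies $\|v/u-s\|_\infty<\eta$. We show that $O(s,\eta)$ is open and dense. Baire's theorem, applied to a countable dense set of $s$ and to rational $\eta$, then gives the result.

*Openness.* For fixed $u$, the condition says that the minimum of $I$ over $\{v\in\mathcal U_u:\|v/u-s\|_\infty\ge\eta\}$ exceeds its minimum over $\mathcal U_u$. The law of $Z$ depends continuously on $c$ in total variation. By (2.1), the increments of $I$ depend continuously on $c$, uniformly on $\mathcal U_u$. So the condition is open.

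*Density.* Fix $c\in\mathcal C$. Choose $r>\rho$ with $nb_k<rs_k/2$ for all $k$. By Lemma 4.2 and Theorem 3.2, there is a copula vector $W$ with a density such that the one-period indicator $I^\zeta$ of the losses $\zeta_k=b_kW_k^{-1/\alpha}$ has $rs$ as its only minimizer on $\mathcal U_r$.

We insert $W$ in the tail, as in the hidden dependence construction of [7]. Let $U$ have density $c$. Let $c_t$ be the density of the copula vector equal to $tW$ with probability $t$, and to $(t+(1-t)U_k)_k$ otherwise. In the first case we call the period *extreme*. Translations and dilations are continuous in $L^1$, so $c_t\to c$ as $t\to0$.

Consider the model $c_t$ with capital $u=rh(t)$, which tends to infinity. For $x\ge s_k/2$ let
$$E_{p,k}(x)=\Big\{-Y_p^k>ux,\ -\sum_jY_p^j<u\Big\}.$$
We distinguish three cases according to the number of extreme periods among the first $p$.

- If there is none, then $-Y_p^k\le nG_k(t)<us_k/2$ for small $t$, and $E_{p,k}(x)$ does not occur.
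- There are two or more with probability $O(t^2)$.
- There is exactly one with probability $pt(1+o(1))$. Conditionally on this event, the losses of the other periods are tight as $t\to0$. So $-Y_p/u$ converges in law to $\zeta/r$.

Since $\zeta$ has a density, we obtain
$$t^{-1}\mathbb P(E_{p,k}(x))\longrightarrow p\,\mathbb P\Big(\zeta_k>rx,\ \sum_j\zeta_j<r\Big).$$
For small $t$, the left side is at most $p$ for all $x\ge s_k/2$. By (2.1) and dominated convergence,
$$\frac{I(uw)-I(us)}{tu}\longrightarrow\frac{n(n+1)}{2r}\big(I^\zeta(rw)-I^\zeta(rs)\big),$$
uniformly over $w\in\mathcal U_1$ with $\|w-s\|_\infty\le\eta$. The limit has a positive minimum on $\{\|w-s\|_\infty=\eta\}$. By convexity of $I$, it follows that $c_t\in O(s,\eta)$ for all small $t$. □

## 5. Application to some models

### 5.1. Normal laws

We take two examples from [5, Section 5], with $d=2$, $n=1$, $u=2$ and normal gains of variance $1$. For two continuous marginals, Makarov's formula [11, 14] states that
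$$\psi=\inf_x\{\bar\nu_1(x)+\bar\nu_2(u-x)\}.$$
With $\bar\Phi$ the standard normal tail, it gives $\psi=2\bar\Phi(1.3)$ in the first example and $\psi=2\bar\Phi(1.55)$ in the second. Assumptions 1 and 2 hold in both. The table compares the estimates of $u_1^\star$ in [5] with its range over all copulas.

| mean gains | independent [5] | correlation 0.8 [5] | $\psi$ | range of $u_1^\star$ |
|---|---|---|---|---|
| $(0.3,\ 0.3)$ | 1.01 | 0.999 | 0.194 | $[0.565,\ 1.435]$ |
| $(0.3,\ 0.8)$ | 1.226 | 1.21 | 0.121 | $[0.869,\ 1.631]$ |

The correlation had almost no effect in those simulations. Other copulas move $u_1^\star$ over about 40% of the total capital.

In the first example, $\nu_j((-\infty,2-x))\ge\bar\nu_k(x)$ for all $x$, so $m_k=q_k$. The left endpoint in Proposition 3.4 is then $|q_1-q_2|$. If the ruin probability is known to be $0.033$, its value for independent lines, the endpoints of the range become $0.904$ and $1.096$.

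### 5.2. Exponential laws

Let $n=1$ and let the losses be exponential with means $\beta_k$. Put $\beta=\sum_k\beta_k$. The minimizer of $A$ is $(u\beta_k/\beta)_k$. If $u>\beta$, Markov's inequality gives Assumption 1. Remark 1 and (4.1) then give
$$|u_k^\star-u\beta_k/\beta|\le\beta$$
for every copula. The convergence $u_k^\star/u\to\beta_k/\beta$ was obtained for independent lines in [13, Proposition 2.2].

### 5.3. Identical heavy-tailed lines

Let $b_k=1$ in Assumption 3. For $d$ copies of a law with a decreasing density and upper quantile function $Q$, the largest essential infimum of the sum is
$$\inf_{0<a<1/d}\ \frac d{1-da}\int_a^{1-(d-1)a}Q(t)\,dt;$$
see [16] and [3]. With $Q(t)=t^{-1/\alpha}$ this is $\rho$. We find $\rho=2^{1+1/\alpha}$ for $d=2$, and $\rho=2\sqrt{d(d-1)}$ for $\alpha=2$.

Consider ten identically distributed lines with $\alpha=2$. The equal allocation gives each line 10% of the capital. For a generic copula density and any number of periods, the optimal share of each line has lower limit about 5.3% and upper limit about 52.6% as the capital grows.

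Two refinements remain open. If $n>1$ and the full path laws are fixed, Theorem 3.1 gives only an inclusion at finite $u$. Also, we have no analogue of Proposition 3.4 for $d\ge3$.
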